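# Cubic Regularization in an Unknown Scaled Norm: A Conditional Gap between Evaluation Complexity and Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive cubic regularization finds an $\epsilon$-approximate stationary point in $O(\epsilon^{-3/2})$ evaluations once it is given a scaled norm in which the objective function is smooth. We ask whether this norm can be learned. The function is bounded below, and its derivatives of orders two to four are globally bounded in an unknown scaled norm. That norm is within a factor $\kappa$ of the Euclidean norm on $\mathbb R^n$, and stationarity is measured in its dual. If computation is free, $O(\epsilon^{-3/2})$ evaluations suffice, up to a factor polynomial in $n$ and $\log\kappa$. Our main result is that polynomial-time methods cannot do the same, unless the randomized exponential time hypothesis fails. Under that hypothesis, for every $\eta\in(0,1]$, no method running in time polynomial in $n$, $\kappa$ and $1/\epsilon$ returns such a point with probability $1-n^{-2}$ after $\mathrm{poly}(n)\,\kappa^{\eta/5}\epsilon^{-2+\eta}$ evaluations. In this sense, an efficient method that is insensitive to scaling cannot improve on the exponent of steepest descent.

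## 1 Introduction

Trust-region methods and adaptive regularization using cubics (ARC) control their steps through a norm, which the user has to choose. If the Hessian of the objective function is Lipschitz continuous, ARC brings the gradient below $\epsilon$ in $O(\epsilon^{-3/2})$ evaluations [9, 21]. This order is optimal [7], whereas steepest descent and Newton's method may need nearly $\epsilon^{-2}$ evaluations [8]. However, the constant in the ARC bound depends on the norm, and a linear change of variables can make it arbitrarily large. Newton's method is unaffected by such a change.

It is therefore natural to adapt the norm to the problem. Conn, Gould and Toint [11, Section 7.7.1] discuss the norm defined by the absolute value of the Hessian. Bergou, Diouane and Gratton use the energy norm [2], and then an iteration dependent norm that turns ARC into a line search [3]. The bound in [3] has the order $\epsilon^{-3/2}$, but it deteriorates polynomially as the norm moves away from the Euclidean one, and the best choice of the scaling parameter is left open. Adaptive ellipsoidal norms are also used in [19]. For convex functions, there are affine-invariant Newton methods with global rates [14], and gradient methods that compete with the best preconditioner of a given class [13, 20].

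In this paper we study the question that underlies these works. Can some rule for choosing the norm, or any other method, keep the order $\epsilon^{-3/2}$ on nonconvex functions while depending only logarithmically on the conditioning of the right norm?

The answer depends on what is counted. If only evaluations are counted, such a rule exists for the function class considered here (Theorem 2.2). If the method must also run in polynomial time and return a point with high probability, then no exponent below $2$ is possible, unless 3-SAT has a subexponential randomized algorithm (Theorem 2.1). The second statement is our main result. It puts no restriction on the form of the steps.

The proof rests on the function $X\mapsto\det(I-X^\top X)$. It is quadratic along every rank-one direction, so it is as smooth as possible along such a direction. On matrices with many comparable singular values, it decays like a Gaussian. We restrict it to a subspace in which finding a matrix with a dominant singular value is hard, and we build an objective function from its translates. An efficient method then sees a function that varies on a very short scale, although the function is well scaled in a norm elongated along a hidden rank-one direction. A successful method must either produce a matrix with a dominant singular value or reveal an approximate linear equation for the hidden direction. The second outcome cannot be repeated indefinitely.

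Several ingredients are known. The hard subspaces come from work on unentangled quantum proofs [1, 5, 10, 15]. Lower bounds for stationary points in fixed dimension go back to Vavasis [23]; see [6, 16] and, for recursive constructions, [24]. We prove the particular forms of these two ingredients that we need. The final iteration is a space dilation in the sense of Shor [22]. The determinantal construction and the resulting reduction are, to our knowledge, new.

Section 2 states the problem and the main theorem, and gives the algorithm for the case where computation is free. Section 3 constructs the subspaces and the determinantal functions. Section 4 constructs a function whose stationary points are hard to locate. Section 5 proves the main theorem, and Section 6 concludes.

## 2 ARC Framework with an Unknown $M$-Norm

### 2.1 The Problem and the Main Result

We write $\|\cdot\|$ for the Euclidean norm and the induced norm on multilinear forms, and $\|x\|_M=\sqrt{x^\top Mx}$.

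**Assumption 2.1.** The symmetric matrix $M$ satisfies $I\preceq M\preceq\kappa^2I$, where $\kappa\ge2$. The function $f\in C^4(\mathbb R^n)$ satisfies $f(0)-\inf f\le1$ and
$$|\nabla^jf(x)[h_1,\dots,h_j]|\le\|h_1\|_M\cdots\|h_j\|_M\qquad(j=2,3,4)$$
for all $x,h_1,\dots,h_j\in\mathbb R^n$.

A *method* receives $n$, $\kappa$ and $\epsilon\in(0,1)$, but not $M$. One *evaluation* provides $f$, $\nabla f$ and $\nabla^2f$ at a point. The method *succeeds* if it returns a point $\hat x$ with
$$\|\nabla f(\hat x)\|_{M^{-1}}\le\epsilon .$$
In the variables $M^{1/2}x$, this is the usual problem with all constants equal to one.

When we speak of running time, the method is a randomized Turing machine, and $\kappa$ and $1/\epsilon$ are integers. It evaluates at rational points and reads as many digits of the answers as it wishes.

If $M$ is known, ARC succeeds in $O(\epsilon^{-3/2})$ evaluations. With the Euclidean norm, it succeeds in $O(\kappa^{3/2}\epsilon^{-3/2})$ evaluations, because $\|g\|_{M^{-1}}\le\|g\|$.

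**Theorem 2.1.** *Let $\eta\in(0,1]$ and $C_0\ge1$. Suppose that a method, on every pair $(f,M)$ satisfying Assumption 2.1,*

1. *uses at most $C_0n^{C_0}\kappa^{\eta/5}\epsilon^{-2+\eta}$ evaluations,*
2. *runs in time at most $(n\kappa/\epsilon)^{C_0}$, and*
3. *succeeds with probability at least $1-n^{-2}$.*

*Then 3-SAT with $m$ clauses can be decided by a randomized algorithm with one-sided error in time $2^{\sqrt m\,(\log m)^{O(1)}}$.*

The randomized version of the exponential time hypothesis [17] excludes even the time $2^{o(m)}$. Under it, no such method exists. For instance, the order $\epsilon^{-3/2}$ cannot be obtained with a factor $\mathrm{poly}(n)\,\kappa^{1/10}$, let alone a factor $\mathrm{poly}(n,\log\kappa)$.

The theorem also covers methods that guarantee $\mathbb E\|\nabla f(\hat x)\|_{M^{-1}}\le\epsilon$. It suffices to run them with accuracy $\epsilon/n^2$ and use Markov's inequality.

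### 2.2 An ARC Algorithm that Learns Its Norm

We first show that the obstacle in Theorem 2.1 is one of computation. In this subsection arithmetic is exact and free.

Call a trilinear form $A$ *valid* if its entries are at most $\kappa^3$ in absolute value and $|A[u,u,u]|\le\|u\|_M^3$ for all $u$. Forward differences of Hessians at $y$, with step $1/(n\kappa^4)$, give a form $T_y$ with $\|T_y-\nabla^3f(y)\|\le1$. This takes $n+1$ evaluations, and $T_y/2$ is valid.

Given valid forms $A_1,\dots,A_k$, put
$$K=\Big\{u:\ \|u\|^6+\sum_{i\le k}A_i[u,u,u]^2\le1\Big\}.$$
By John's theorem [18], there is an ellipsoid $\mathcal E=\{\|s\|_{M_k}\le1\}$ with $\mathcal E\subset\operatorname{conv}K\subset\sqrt n\,\mathcal E$. The unit ball of the $M$-norm lies in $(1+k)^{1/6}K$, and hence
$$\|g\|_{M^{-1}}\le\sqrt n\,(1+k)^{1/6}\|g\|_{M_k^{-1}}.\tag{1}$$

> **Algorithm 1: ARC with a learned norm.** Set $x=0$, $k=0$, $J=\lceil6\log_2\kappa\rceil$ and $\sigma=240J$. Repeat the following steps.
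>
> 1. Let $g=\nabla f(x)$ and $H=\nabla^2f(x)$. If the right-hand side of (1) is at most $\epsilon$, return $x$.
> 2. Let $s$ minimize $m^Q(s)+2\sigma\|s\|_{M_k}^3$, where $m^Q(s)=f(x)+g^\top s+\frac12s^\top Hs$. Put $r=\|s\|_{M_k}$.
> 3. If $f(x+s)\le m^Q(s)+\sigma r^3$ and $\|\nabla f(x+s)-g-Hs\|_{M_k^{-1}}\le\sigma r^2$, set $x\leftarrow x+s$.
> 4. Otherwise, append the form given by Lemma 2.1, increase $k$, and update $K$ and $M_k$.

**Lemma 2.1.** *Let Assumption 2.1 hold. If a test in Step 3 fails, then $O(n+\log\kappa)$ evaluations produce a valid form $A$ with $|A[u,u,u]|\ge1$ for some $u\in K$.*

**Proof.** We use the following bisection. Suppose that $\phi$ changes by at least $a$ between the ends of an interval of length at most one, and that $|\phi''|\le\Gamma a$. Keep the half with the larger absolute increment until the length is at most $1/\Gamma$. The absolute mean slope remains at least $a$, so $|\phi'|\ge a/2$ at the left end.

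Euclidean norms of $\nabla^jf$ are at most $\kappa^j$ for $j=2,3,4$, and $\|s\|\le r$. The two residuals in Step 3 are thus at most $\kappa^2r^2$ and $2\kappa^2r$, so a failure implies $r\le\kappa^2$. Consequently $\Gamma=O(\kappa^6)$ in all the bisections below.

If the first test fails, bisect $\phi(t)=f(x+ts)-m^Q(ts)$, then $\phi'$, then $\phi''$. All three vanish at zero. If the second test fails, do the same twice, starting from
$$\phi(t)=w^\top\big(\nabla f(x+ts)-g-tHs\big),$$
where $w\in\mathcal E$ attains the dual norm. In both cases we find $y$ such that $|\nabla^3f(y)|$ is at least $\sigma/8$ on a triple from $\mathcal E$.

The maximum of $|T_y|$ on $(\operatorname{conv}K)^3$ is attained at some $u_1,u_2,u_3\in K$. Therefore $|\nabla^3f(y)[u_1,u_2,u_3]|\ge\sigma/8-2$.

We pass from a mixed derivative to a pure one by the classical dyadic argument of Bernstein and Marchaud [4]. Let $\tau$ denote translation by $hu$, and put
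$$D_h^u=\frac{\tau-\tau^{-1}}{2h},\qquad\Theta(h)=D_h^{u_1}D_h^{u_2}D_h^{u_3}f(y).$$
Then $|\Theta(\kappa^{-4})|\ge\sigma/8-5$, while $|\Theta(h)|\le\kappa^2/h$ for all $h$. So $|\Theta(2h)-\Theta(h)|\ge24$ for some $h=2^j\kappa^{-4}$ with $0\le j<J$. Moreover,
$$D_{2h}^u-D_h^u=\frac{\tau^{-2}(\tau+1)(\tau-1)^3}{4h}.$$
Changing one factor at a time, we write $\Theta(2h)-\Theta(h)$ as a combination of 24 third differences, each along a single $u_i$. The absolute coefficients sum to $7/(8h^3)$. One of these differences, along $u$ say, is therefore at least $24h^3$ in absolute value.

Three more bisections, each replacing one difference by a derivative, give $y'$ with $|\nabla^3f(y')[u,u,u]|\ge3$. Take $A=T_{y'}/2$. ∎

**Theorem 2.2.** *Let Assumption 2.1 hold and put $\Lambda=\log(2n\kappa)$. In exact arithmetic, Algorithm 1 succeeds after*
$$O\big(n^{3/2}\Lambda^{3/4}\epsilon^{-3/2}+n^3\Lambda(n+\Lambda)\big)$$
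*evaluations.*

**Proof.** Regard the forms as vectors $a_i\in\mathbb R^{n^3}$, and let $V=I+\sum_ia_ia_i^\top$. For $u\in K$, the vector $z=u^{\otimes3}$ satisfies $z^\top Vz\le1$. A new form therefore satisfies $a^\top V^{-1}a\ge1$, and it at least doubles $\det V$. Thus $2^k\le(1+k\kappa^6)^{n^3}$, which gives $k=O(n^3\Lambda)$.

An accepted step decreases $f$ by at least $\sigma r^3$. Since $g+Hs=-6\sigma rM_ks$, it also gives $\|\nabla f(x+s)\|_{M_k^{-1}}\le7\sigma r^2$. Unless the algorithm then stops, the decrease is at least a constant times $\sigma^{-1/2}\big(\epsilon/(n\Lambda^{1/6})\big)^{3/2}$. The count follows, and (1) shows that the algorithm succeeds. ∎

The steps of Algorithm 1 are ordinary ARC steps. The expensive operations are those on the nonconvex set $K$.

## 3 On Rank-One Directions in a Matrix Subspace

From now on, $N\times N$ matrices $X$ are regarded as points of $\mathbb R^{N^2}$. Thus $\|X\|$ is the Frobenius norm, and $\|X\|_{\rm op}$ denotes the largest singular value. We call $X$ *$\gamma$-flat* if $\|X\|_{\rm op}\le\gamma\|X\|$. For rational data, this can be tested exactly in polynomial time.

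### 3.1 A Hard Family of Subspaces

We use two published results.

*The quasilinear PCP theorem* [12]. A 3-CNF formula with $m$ clauses can be mapped in polynomial time to a loopless graph of bounded degree with $q\le m(\log m)^{O(1)}$ vertices. Each edge carries a constraint on the labels of its two ends, taken from a fixed alphabet $\Sigma$. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise, every labeling violates at least $cq$ of them, where $c>0$ is absolute.

*The product test* [15, Theorem 1]. Let $\mathcal H=H^{\otimes k}$, where $H$ is a finite-dimensional complex Hilbert space. Let $\Pi$ project $\mathcal H\otimes\mathcal H$ onto the vectors that are invariant, for every $l\le k$, under the exchange of the two $l$-th factors. If a unit vector $a\in\mathcal H$ satisfies $\|\Pi(a\otimes a)\|^2\ge1-\delta$, then $a$ is within $O(\sqrt\delta)$ of a unit vector $a_1\otimes\dots\otimes a_k$. The implied constant is absolute.

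The next lemma is a rational form of the two-prover protocol for 3-SAT in [15]. Its tests follow [1, 5, 10].

**Lemma 3.1.** *From a formula with $m$ clauses one can compute, in time $N^{O(1)}$, the rational orthogonal projector onto a subspace $\mathcal X\subset\mathbb R^{N\times N}$, where $m\le N\le2^{\sqrt m(\log m)^{O(1)}}$. If the formula is satisfiable, $\mathcal X$ contains a matrix of rank one. Otherwise, every matrix in $\mathcal X$ is $m^{-3}$-flat.*

**Proof.** *Construction.* Let $H$ consist of the vectors $a\in\mathbb C^{[q]\times\Sigma}$ for which $\sum_\varsigma a(i,\varsigma)$ does not depend on $i$. Two indices *conflict* if they give different labels to one vertex, or if they violate an edge constraint. Each index has a bounded number of conflicts.

Take $k=\lceil\sqrt q\rceil$. Let $\Gamma$ be the coordinate projector onto pairs of $k$-tuples in which no entry of the first tuple conflicts with an entry of the second. Define
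$$\mathcal X_0=\{w\in\mathcal H\otimes\mathcal H:\ \Pi w=\Gamma w=w\}.$$
Let $\mathcal X$ be the set of real vectors in $\mathcal X_0^{\otimes r}$, with rows indexed by the first copies of $\mathcal H$ and columns by the second. Here $r=\lceil C\log m\rceil$ for a large constant $C$, and $N=(q|\Sigma|)^{kr}$. The defining equations are rational, so Gaussian elimination gives the projector.

If $a$ is the indicator vector of a satisfying labeling, then $a^{\otimes kr}\otimes a^{\otimes kr}$ is a rank-one element of $\mathcal X$. Suppose now that the formula is unsatisfiable. The $c_i$ below are positive constants.

*One factor.* Every unit vector $a\in H$ satisfies
$$\sum_{\text{conflicts }\{\alpha,\alpha'\}}\min(|a_\alpha|^2,|a_{\alpha'}|^2)\ge c_1.\tag{2}$$
Indeed, give each vertex $i$ a label $\varsigma_i$ of largest modulus. Let $\delta$ be the sum, over the vertices, of the second largest squared modulus. The left side of (2) is at least $\delta$, so we may assume that $\delta$ is small.

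Let $s$ be the common sum. Then $a$ is within $O(\sqrt\delta)$ of the vector equal to $s$ at each $(i,\varsigma_i)$ and zero elsewhere. Hence $q|s|^2\ge1/2$, and all but $O(\delta q)$ vertices have $|a(i,\varsigma_i)|^2\ge1/(8q)$. At least $cq/2$ violated edges join such vertices, which proves (2).

*Product vectors.* Let $a=a_1\otimes\dots\otimes a_k$ have unit factors, and put $w_\alpha=\sum_l|a_{l,\alpha}|^2$. By (2) and the degree bound, there are disjoint conflicts $\{\alpha_j,\alpha_j'\}$ with $\sum_j\min(w_{\alpha_j},w_{\alpha'_j})\ge c_2k$. Put $\mu_j=\min(w_{\alpha_j},w_{\alpha'_j},1)$. There are $O(q)$ terms, so $\sum_j\mu_j^2\ge c_3$.

Draw two independent tuples from the distribution $|a|^2$. Let $Z$ be the sum of the $\mu_j$ for which $\alpha_j$ occurs in the first tuple. These events have probabilities at least $\mu_j/2$ and are pairwise negatively correlated. Thus $\mathbb EZ\ge c_3/2$ and $\operatorname{Var}Z\le\mathbb EZ$. By the Paley–Zygmund inequality, $Z\ge c_3/4$ with probability bounded away from zero.

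The second tuple misses all the corresponding $\alpha_j'$ with probability at most $e^{-Z}$. Therefore $\|\Gamma(a\otimes a)\|^2\le1-c_4$.

*General vectors.* For a positive semidefinite operator $T$ on a product of two spaces, let $h(T)$ be the maximum of $\langle a\otimes a',T(a\otimes a')\rangle$ over unit vectors $a,a'$. Let $T_0$ be the compression of $(\Pi+\Gamma)/2$ to $\mathcal H\otimes\mathcal H$.

Let $R_S$ and $R'_S$ be the partial traces of $aa^*$ and $a'a'^*$ that keep the factors in $S$. Then
$$\|\Pi(a\otimes a')\|^2=2^{-k}\sum_{S\subset[k]}\operatorname{tr}(R_SR'_S)\le\tfrac12\|\Pi(a\otimes a)\|^2+\tfrac12\|\Pi(a'\otimes a')\|^2 .$$
If the left side is close to one, the product test places $a$ and $a'$ close to product vectors. For those vectors, $\prod_l\frac12(1+|\langle a_l,a'_l\rangle|^2)$ is close to one, so they nearly coincide up to a phase. Then $\|\Gamma(a\otimes a')\|^2\le1-c_4/2$. All these estimates are uniform in $k$, and we obtain $h(T_0)\le1-c_5$.

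*Tensor powers.* We can write $T_0=\sum_jP_j\otimes Q_j$ with $P_j,Q_j\succeq0$. This is clear for $\Gamma$. It holds for $\Pi$ because the symmetric projector on $H\otimes H$ is a positive multiple of the average of $vv^*\otimes vv^*$ over unit vectors $v$.

Let $T\succeq0$. The value of $T_0\otimes T$ at $a\otimes a'$ is $\sum_j\operatorname{tr}\big(T(R_j\otimes R_j')\big)$. Here $R_j\succeq0$ is the partial trace of $(P_j\otimes I)aa^*$ over the first factor, and $R'_j$ is defined likewise from $Q_j$ and $a'$. This value is at most
$$h(T)\sum_j\operatorname{tr}R_j\operatorname{tr}R'_j\le h(T)\,h(T_0).$$
Hence $h(T_0^{\otimes r})\le(1-c_5)^r$. Since $T_0^{\otimes r}$ dominates the projector onto $\mathcal X_0^{\otimes r}$, every $X\in\mathcal X$ satisfies $\|X\|_{\rm op}^2\le(1-c_5)^r\|X\|^2\le m^{-6}\|X\|^2$. ∎

### 3.2 A Determinantal Bump Function

Let $S$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $S'(t)$ proportional to $t^6(1-t)^6$ in between. Put $\chi(t)=1-S(t-1)$, so that $\chi=1$ for $t\le1$ and $\chi=0$ for $t\ge2$. For $\rho\ge2$, define
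$$\varphi(X)=\det(I-X^\top X),\qquad\iota(X)=\chi\big(32\operatorname{tr}[(X^\top X)^2]\big),$$
$$\beta(X)=\varphi(X)\,\iota(X)\,\chi(\|X\|^2/\rho^2).$$
On the support of $\iota$ we have $\|X\|_{\rm op}\le1/2$, and so $0<\varphi(X)\le e^{-\|X\|^2}$. Hence $0\le\beta\le1$. Also $\beta\ge1/2$ for $\|X\|\le1/4$, and $\beta=0$ for $\|X\|\ge2\rho$.

The next lemma is the key to the reduction. On flat matrices, $\beta$ cannot be told apart from a function that varies very slowly along a rank-one direction. Given a rank-one matrix $U$ with $\|U\|=1$, write $X=X_\perp+\tau U$ with $\tau=\langle X,U\rangle$.

**Lemma 3.2.** *Let $\gamma\le\rho^{-2}/50$ and $1\le L\le e^{\rho^2/2}$. There is a $C^4$ function $\beta_{U,L}$ such that, for $0\le j\le4$ and an absolute constant $C$:*

1. *$\beta_{U,L}=\beta$ in a neighborhood of every $\gamma$-flat matrix;*
2. *$\beta_{U,L}(X)=0$ if $\|X_\perp\|\ge2\rho$;*
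3. *$|\nabla^j\beta_{U,L}(X)[U,\dots,U]|\le CL^{2-j}$ for all $X$;*
4. *$\|\nabla^j\beta_{U,L}\|\le CN^4L^2$ and $\|\nabla^j\beta\|\le CN^4$ everywhere.*

**Proof.** Define
$$\beta_{U,L}(X)=\varphi(X)\,\iota(X_\perp)\,\chi\!\left(\frac{\|X_\perp\|^2+\tau^2\chi(\tau^2)}{\rho^2}\right)\chi(\tau^2/L^2).$$
Item 2 is immediate.

Let $X$ be $\gamma$-flat, so that $|\tau|\le\gamma\|X\|$. If $\|X\|>2\rho$, then $\|X_\perp\|^2>2\rho^2$, and both functions vanish near $X$. Otherwise $|\tau|<1$, and both $X$ and $X_\perp$ have operator norm at most $4\gamma\rho$. The arguments of $\chi$ in $\iota(X)$ and $\iota(X_\perp)$ are then at most $2048\gamma^2\rho^4<1$. This proves item 1.

Put $\mathcal J(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$, so that $\varphi(X)=\det(I+\mathcal J(X))$. The matrix $\mathcal J(U)$ has rank two and operator norm one. Thus $\varphi$ has degree at most two on every line parallel to $U$. If $\|X_\perp\|_{\rm op}\le1/2$, then more precisely
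$$\varphi(X)=\varphi(X_\perp)(1+a_1\tau)(1+a_2\tau),\qquad|a_1|,|a_2|\le2,$$
where $a_1,a_2$ are eigenvalues of $(I+\mathcal J(X_\perp))^{-1}\mathcal J(U)$.

Suppose that we delete the term $\tau^2\chi(\tau^2)$ from the definition. On each line parallel to $U$, we obtain a quadratic with bounded coefficients multiplied by $\chi(\tau^2/L^2)$. Its $j$-th derivative is $O(L^{2-j})$.

The deletion changes the function only where $\tau^2\le2$ and $\|X_\perp\|^2\ge\rho^2-2$. There $\varphi(X_\perp)\le e^{2-\rho^2}\le e^2L^{-2}$. The change and its $\tau$-derivatives are thus $O(L^{-2})$, which proves item 3.

Where $\|X\|_{\rm op}\le3/4$, we have $0<\varphi\le1$, and the derivatives of $\log\det(I+\mathcal J(X))$ of orders one to four are $O(N)$. So the derivatives of $\varphi$ are $O(N^4)$ there. Quadratic interpolation at $\tau=0,\pm1/4$ gives the bound $O(N^4L^2)$ on the support of $\beta_{U,L}$. The remaining factors have bounded derivatives, and item 4 follows. ∎

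## 4 A Multiscale Function with Hidden Stationary Points

We need a hard function in fixed dimension that splits into pieces with one length scale each. It must remain hard when a query reveals each piece on a ball of the corresponding size.

Fix $p\ge2$ and $d=p+2$, and let $b$ be a large power of two. From now on, the constants $c,C>0$ may depend on $p$.

**Lemma 4.1.** *There is a random function $F=G-\sum_{\ell=0}^{p-1}W_\ell$ on $\mathbb R^d$, with $G$ nonrandom, that has the following properties.*

1. *$G(0)-\inf G\le Cb^{p+2}$, and $\|\nabla^jG\|\le Cb^{p+2-j(p-2)}$ for $j=2,3,4$.*
2. *$W_\ell(z)=0$ for $\|z\|\ge Cb^p$, and $\|\nabla^jW_\ell\|\le Cb^{\ell+2-j(\ell-2)}$ for $0\le j\le4$.*
3. *The functions can be sampled in time $b^{O(1)}$. They are $C^4$ and piecewise rational, and can be evaluated exactly at rational points, with their derivatives, in polynomial time.*
4. *Suppose that a procedure adaptively chooses fewer than $b^p$ points $z_k$. After each choice, it receives every $W_\ell$ on the ball of radius $b^{\ell-2}$ about $z_k$. Then, with probability at least $1-C/b$, all the points satisfy $\|\nabla F(z_k)\|\ge cb^{-2}$.*

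**Proof.** *Construction.* Write $z=(t,y)\in\mathbb R\times\mathbb R^{p+1}$, and think of $t$ as time. Let $\psi(y)=\chi(2\|y\|^2)$, and note that $\|\nabla\psi\|\ge c\,\psi(1-\psi)$.

A *well* is a function $\mu\,\psi((y-\xi)/R)$ with weight $\mu$, center $\xi$ and radius $R$. Its *floor* is the set where its profile $\psi((y-\xi)/R)$ equals one. At each time there is one *active* well $A$. There may also be *passive* wells, whose centers and radii are fixed.

For $t\le-b^p$, the active well has center $0$, and its radius and weight equal $b^p$. Apart from the transfers described below, its weight grows at the rate $\varrho(t)=2S(1+t/b^p)$. This rate equals $2$ for $t\ge0$.

A *move of level $\ell$* starts at some time $t_0$ and lasts $b^\ell$. It changes parameters from old to new values in proportion to $S((t-t_0)/b^\ell)$.

The procedure Jump$(\ell)$ starts and ends with an active well of radius $b^\ell$. For $\ell\ge1$ it has five steps, each of which is a move of level $\ell$ except (c).

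- (a) Create a passive well of level $\ell$ with the same center and radius as $A$. Transfer to it all but $b^{\ell-1}$ of the weight that $A$ has at the start of the move.
- (b) Shrink the radius of $A$ to $b^{\ell-1}$.
- (c) Run Jump$(\ell-1)$ a total of $b$ times.
- (d) Transfer all the weight of the passive well back to $A$.
- (e) Slide the center of $A$ to $\xi^++b^\ell\zeta$, and restore its radius to $b^\ell$.

Here $\xi^+$ is the center of the passive well of level $\ell+1$. The vector $\zeta$ is a fresh uniform draw from $\{1,\dots,b/2^{p+4}\}^{p+1}$. Jump$(0)$ consists of (e) alone.

Starting at $t=0$, perform steps (a)–(c) of Jump$(p)$, and let $T$ be the time at which they end. In a last move of level $p$, multiply $A$ by $1-S((t-T)/b^p)$. Define
$$F(t,y)=\omega(y)+e(t)-A(t,y)-(\text{sum of the passive wells}).$$
Here $e(0)=0$ and $e'=\varrho-1$. Also $\omega(y)=b^p\Omega(\|y\|^2/b^{2p})$, where $\Omega(0)=0$ and $\Omega'(r)=S(16r-1)$. Thus $\omega=0$ for $\|y\|\le b^p/4$, and $\|\nabla\omega\|\ge1$ for $\|y\|\ge b^p/2$.

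*Items 1–3.* Jump$(\ell)$ lasts $(4\ell+1)b^\ell$. For $\ell<p$, its wells stay within $b^{\ell+1}/4$ of $\xi^+$, and so inside the floor of the enclosing passive well. During each of the moves (a), (b), (d), (e) of level $\ell$, the active well satisfies
$$b^{\ell-1}\le R\le b^\ell,\qquad b^{\ell-1}\le\mu\le Cb^{\ell+1},\tag{3}$$
and its center travels at most $b^{\ell+1}$. In the variables $z/b^{\ell-2}$, the function $A/b^{\ell+1}$ therefore has bounded derivatives during any move of level $\ell$. The same holds for the passive wells of level $\ell$.

Take a partition of unity $\theta_0(t),\dots,\theta_p(t)$ with $\theta_p=1$ initially. During step (b) of Jump$(\ell)$, pass from $\theta_\ell=1$ to $\theta_{\ell-1}=1$ using $S$. For $\ell\ge1$, pass back during step (e).

Let $W_\ell$ be $\theta_\ell A$ plus the passive wells of level $\ell$. For $\ell<p$, the term $\theta_\ell A$ is nonzero only during moves of level $\ell$ or $\ell+1$. The function $W_p$ is nonrandom, and we set $G=\omega+e-W_p$. Items 1–3 follow.

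*The gradient.* For $t\le0$, we have $\partial_tF=-1$ on the floor of $A$, and $\|\nabla_yF\|\ge1$ off it. For $t\ge T$, we have $\partial_tF=1$ outside the support of $A$.

Let $0\le t\le T$. During step (a), count the two coinciding wells as the active one. Write $\psi_A$ for the active profile. On the support of $A$, every other term is either constant in $y$ or concentric with $A$, with a gradient pointing the same way. By (3),
$$\|\nabla_yF\|\ge\|\nabla_yA\|\ge c\,b^{-1}\psi_A(1-\psi_A).$$
Moreover,
$$\partial_tF=1-2\psi_A+\nu(\psi_P-\psi_A)+O(b)\|\nabla_yA\|.$$
Here $\nu=0$ except in step (d). In that step, $0\le\nu\le Cb$ is the transfer rate, and the passive profile $\psi_P$ equals one wherever $\psi_A>0$.

Suppose that $\|\nabla F\|\le c'b^{-2}$, with $c'$ small. Then $\psi_A$ is within $Cc'/b$ of $0$ or of $1$. In the first case $\partial_tF\ge1/2$, and in the second $\partial_tF\le-1/2$. Both are contradictions. Thus $\|\nabla F\|\ge cb^{-2}$ everywhere, except possibly on the support of $A$ during the last move.

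*Item 4.* Number the draws $\zeta_1,\zeta_2,\dots$ chronologically. There are at least $b^p$ of them. Let $\xi_i$ be the destination of the $i$-th slide, and let $\ell_i$ be its level.

Define the $k$-th *truncation* by deleting the active well from the start of slide $k+1$ onward, together with all passive wells created after that time. It depends only on $\zeta_1,\dots,\zeta_k$. Consider the experiment in which the $k$-th query is answered from the $k$-th truncation. In this experiment, $z_k=(t,y)$ is independent of $(\zeta_i)_{i\ge k}$.

At any fixed time, a deleted well has a center $(1-\vartheta)\xi_{i-1}+\vartheta\xi_i$, with $i\ge k+1$ and $\vartheta\in[0,1]$. Its radius satisfies $R\le(1-\vartheta)b^{\ell_{i-1}}+\vartheta b^{\ell_i}$. The center is a linear combination of the draws with nonnegative, nonrandom coefficients. The coefficient of $\zeta_{i-1}$ or of $\zeta_i$ is at least $R/2$. Conditioning on the other draws shows that the center lies within $CR$ of $y$ with probability $O(b^{-p-1})$.

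The time range of the ball of radius $b^{\ell-2}$ meets at most two moves that contribute to $\theta_\ell A$, and at most two passive wells of level $\ell$. Over that range, the center and radius of each of these wells change by $O(b^{\ell-1})=O(R)$. So the balls of one query meet a deleted support with probability $O(b^{-p-1})$.

With probability $1-O(1/b)$, this never happens. The experiment then coincides with the real interaction, and no $z_k$ lies in the support of $A$ during the last move. ∎

## 5 Complexity Analysis of Polynomial-Time Methods

Suppose that the method of Theorem 2.1 exists. Take a formula with $m$ clauses, with $m$ large, and let $\mathcal X$ be given by Lemma 3.1. Fix an even integer $p\ge1040/\eta$, and put $d=p+2$ and $n=N^2$. Let $b$ be the least power of two that is at least $n^{C_0+d^2}$. Set
$$\rho=\log_2b,\qquad\gamma=m^{-3},\qquad\lambda=b^{p/2},\qquad\kappa=2b^{2p},\qquad\epsilon=b^{-51}\lambda^{-1}.$$
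"Flat" now means $\gamma$-flat. Lemma 3.2 applies for $1\le L\le\lambda$, and its factor $CN^4$ is at most $b$. The method runs in time $n^{O(1)}$, and its number of evaluations is at most
$$b^{\,1+2p\eta/5+(51+p/2)(2-\eta)}\le b^{\,p+103-\eta p/10}\le b^{p-1}.\tag{4}$$

### 5.1 The Simulated Function and the True Function

Let $B:\mathbb R^n\to\mathcal X$ be a rational linear map of norm at most one. Let $E$ be a coordinate subspace of dimension $d$, identified with $\mathbb R^d$, such that
$$\|Bz\|\ge\varsigma\|z\|\quad(z\in E),\qquad\varsigma=(4\sqrt n)^{-d}.\tag{5}$$
Decompose $x=z(x)+w(x)$, with $z(x)\in E$ and $Bw(x)\perp B(E)$. The map $z(\cdot)$ is linear and has norm at most $1/\varsigma$. For any fixed $C$, our choice of $b$ ensures that $(C\rho/\varsigma)^d\le b$ and $C\varsigma^{-4}\le b$.

Sample $F$ from Lemma 4.1. Put $s_\ell=b^{\ell-10}$, $h=b^{-17}$ and $Z=h^d\sum_{\zeta\in h\mathbb Z^d}\beta(B\zeta)$. Note that $Z\ge c$. Define the finite sums
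$$\widetilde W_\ell(x)=\frac{h^d}{Z}\sum_{\zeta\in h\mathbb Z^d}W_\ell(s_\ell\zeta)\;\beta\big(B(x/s_\ell-\zeta)\big),\tag{6}$$
and the functions
$$\Phi(x)=G(z(x))+\tfrac12b^{45}\|w(x)\|^2-\sum_{\ell<p}\widetilde W_\ell(x),\qquad f_0(x)=\frac{\Phi(\lambda x)}{b^{47}\lambda^2}.$$
The sums have $n^{O(1)}$ nonzero coefficients. So $f_0$ and its derivatives can be computed exactly in polynomial time.

The *test matrices at $x$* are the arguments of $\beta$ that have nonzero coefficients in the formula for $f_0(x)$. They all belong to $\mathcal X$.

**Lemma 5.1.** *Let (5) hold. Any procedure that makes at most $b^{p-1}$ evaluations of $f_0$ returns, with probability at least $1-C/b$, a point $\hat x$ with $\|\nabla f_0(\hat x)\|\ge b\epsilon$.*

**Proof.** A term of (6) contributes near $x$ only if $\|s_\ell\zeta-z(x)\|\le2\rho s_\ell/\varsigma\le b^{\ell-9}$. An evaluation can therefore be answered from one query of the kind allowed in Lemma 4.1. Count the output as one more query. With probability $1-C/b$, the point $x=\lambda\hat x$ then satisfies $\|\nabla F(z(x))\|\ge cb^{-2}$. It remains to deduce that $\|\nabla\Phi(x)\|\ge b^{-3}$.

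At any point, the absolute coefficients of the contributing terms of (6) sum to at most $b^{\ell+4}$. Hence
$$\|\nabla\widetilde W_\ell\|\le b^{15},\qquad\|\nabla^2\widetilde W_\ell\|\le b^{25}.\tag{7}$$
If $\|w(x)\|\ge b^{-29}$, the derivative of $\Phi$ in the unit direction of $w(x)$ is at least $b^{16}-pb^{15}\ge1$, and we are done.

For the other case, put $k(\zeta)=\beta(B\zeta)$. At $z\in E$, the gradient of $Z\widetilde W_\ell$ along $E$ is a Riemann sum for
$$\frac1{s_\ell}\int W_\ell(s_\ell\zeta)\,\nabla k(z/s_\ell-\zeta)\,d\zeta=\int\nabla W_\ell(z-s_\ell\zeta)\,k(\zeta)\,d\zeta .$$
The first integrand, including the factor $1/s_\ell$, has Lipschitz constant $O(b^{13})$. The grid cells that meet its support have total volume at most $b$. The quadrature error is thus $O(hb^{14})=O(b^{-3})$. Similarly, $Z=\int k+O(hb^2)$.

We have $k\ge0$ and $\|\nabla W_\ell\|=O(b^4)$. On the support of $k$, the vector $\nabla W_\ell(z-s_\ell\zeta)$ differs from $\nabla W_\ell(z)$ by $O(b^{\ell-9}b^{6-\ell})=O(b^{-3})$. So the gradient of $\widetilde W_\ell$ along $E$ at $z$ equals $\nabla W_\ell(z)+O(b^{-3})$.

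If $\|w(x)\|<b^{-29}$, then (7) shows that the gradient of $\Phi$ along $E$ at $x$ is $\nabla F(z(x))+O(b^{-3})$. Its norm exceeds $b^{-3}$. ∎

**Lemma 5.2.** *Let (5) hold. Let $U$ be a rank-one matrix of norm one whose projection on $B(E)$ has norm at most $1/2$. Let $P$ be the projector onto $U^\perp$, and put*
$$M=I+b^{4p}B^\top PB .$$
*For every sample of $F$, there is a function $f_U$ such that $(f_U,M)$ satisfies Assumption 2.1, and $f_U=f_0$ near every point whose test matrices are all flat.*

**Proof.** Replace $\beta$ in (6) by $\beta_{U,L_\ell}$, with $L_\ell=b^{(p-\ell)/2}$, and keep the same coefficients. This defines $\Phi_U$ and $f_U$. The agreement with $f_0$ follows from item 1 of Lemma 3.2. Clearly $I\preceq M\preceq\kappa^2I$.

For $\zeta\in E$, we have $\|PB\zeta\|\ge\varsigma\|\zeta\|/2$. By item 2 of Lemma 3.2, the grid points that contribute at a given $x$ form a set of diameter at most $8\rho/\varsigma$. Their absolute coefficients again sum to at most $b^{\ell+4}$.

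Let $0\le j\le4$ and $\|h_i\|_M\le1$. Then $Bh_i=\tau_iU+H_i$, with $|\tau_i|\le1$ and $\|H_i\|\le b^{-2p}$. Expand the $j$-th derivative of the sum of level $\ell$ accordingly. The term that involves only $U$ is at most
$$Cb^{\ell+4}s_\ell^{-j}L_\ell^{2-j}=Cb^{4+10j-j\ell/2}\lambda^{2-j}\le Cb^{44}\lambda^{2-j}.$$
Each of the other terms is at most
$$b^{\ell+4}s_\ell^{-j}\cdot bL_\ell^2\cdot b^{-2p}\le b^{45-p}\le b^{45}\lambda^{2-j}.$$

For $j=2,3,4$, the function $G(z(\cdot))$ contributes at most $b^{11}\lambda^{2-j}$. The quadratic term is nonnegative and vanishes at the origin, and its Hessian has norm at most $b^{46}$.

Altogether, $|\nabla^j\Phi_U[h_1,\dots,h_j]|\le b^{47}\lambda^{2-j}$ for $j=2,3,4$. The case $j=0$, with item 1 of Lemma 4.1, gives $\Phi_U(0)-\inf\Phi_U\le b^{47}\lambda^2$. After rescaling, these are the bounds of Assumption 2.1. ∎

### 5.2 The Reduction

The following algorithm uses only $f_0$. The objects $U$, $M$ and $f_U$ appear only in its analysis.

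> **Algorithm 2: deciding satisfiability.** Let $B$ be the projector of $\mathbb R^n$ onto $\mathcal X$. Perform $2n\log_2\kappa+1$ rounds of the following steps.
>
> 1. Select $d$ columns of $B$ one at a time, each as far as possible from the span of those already selected. Examine each Gram–Schmidt residual in turn. If it is not flat, answer *satisfiable*. If its norm is below $1/(4\sqrt n)$, answer *unsatisfiable*. Let $E$ be spanned by the selected coordinates.
> 2. Sample $F$, and run the method on $f_0$. If a test matrix at an evaluation point or at the output $\hat x$ is not flat, answer *satisfiable*. If the method exceeds one of its budgets, or if $g=\nabla f_0(\hat x)$ is zero, answer *unsatisfiable*.
> 3. Round $bn\,g/\|g\|_\infty$ to the nearest integer vector $\hat g$. With $v=\hat g/\|\hat g\|$, set $B\leftarrow B(I-\frac12vv^\top)$.
>
> If all rounds are completed, answer *unsatisfiable*.

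**Proof of Theorem 2.1.** The map $B$ always has norm at most one and takes values in $\mathcal X$. It remains rational, and each round adds $O(\log n)$ bits to its common denominator.

If Step 1 is completed, the product of the singular values of $B|_E$ is at least $\varsigma$, and each is at most one. So (5) holds. The total running time is $n^{O(1)}=2^{\sqrt m(\log m)^{O(1)}}$.

If the formula is unsatisfiable, all matrices in $\mathcal X$ are flat, and the answer is correct. Suppose that it is satisfiable, and fix a rank-one $U\in\mathcal X$ with $\|U\|=1$. We maintain a vector $u$ with
$$Bu=U,\qquad\|u\|\le2,\tag{8}$$
starting from $u=U$. Consider a round at whose start (8) holds.

*Step 1.* As long as the residuals are flat, the projection of $U$ on their span has norm at most $\gamma\sqrt d\le1/2$. The distance from $U$ to that span is then at least $1/2$. Since $\sum_i|u_i|\le2\sqrt n$, some column is at distance at least $1/(4\sqrt n)$ from the span. So Step 1 does not answer *unsatisfiable*. If it is completed, Lemma 5.2 applies.

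*Step 2.* Run the method on $f_0$ and on $f_U$ with the same random bits. The two runs coincide until a test matrix fails to be flat. The run on $f_U$ respects both budgets, and it fails with probability at most $n^{-2}$. By (4), Lemma 5.1 applies to the run on $f_0$, stopped at its budgets.

Hence, except with probability $n^{-2}+C/b$, either the algorithm answers *satisfiable*, or
$$\|g\|\ge b\epsilon\qquad\text{and}\qquad\|g\|_{M^{-1}}\le\epsilon .$$
In the second case, $M\succeq I$ and the accuracy of the rounding give $\|v\|_{M^{-1}}\le3/b$.

*Step 3.* Replace $u$ by $(I+vv^\top)u$, which preserves $Bu=U$. Before the update we have $PBu=0$, so $\|u\|_M=\|u\|$ and $|v^\top u|\le3\|u\|/b$. Thus $\|u\|$ grows by a factor of at most $1+3/b$. There are $O(n\log n)$ rounds, so (8) persists.

Now let $Q=I+b^{4p}B^\top B$, which satisfies $Q\succeq M$, and let $Q_+$ be its value after the update. With $D=I-\frac12vv^\top$, we have $D^{-2}=I+3vv^\top$ and $Q_+=D(Q+3vv^\top)D$. Therefore
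$$\det Q_+=\tfrac14\big(1+3v^\top Q^{-1}v\big)\det Q\le\tfrac14\Big(1+\frac{27}{b^2}\Big)\det Q\le\tfrac12\det Q .$$

Initially $\det Q\le\kappa^{2n}$, and always $\det Q\ge1$. The determinant cannot be halved in all $2n\log_2\kappa+1$ rounds. So, unless an exceptional event occurs in Step 2, the algorithm answers *satisfiable*. The exceptional events have total probability $O(n\log n)(n^{-2}+C/b)=o(1)$. ∎

## 6 Conclusions

We have considered nonconvex functions whose derivatives of orders two to four are bounded in an unknown scaled norm. With unrestricted computation, ARC can learn a norm that retains the order $\epsilon^{-3/2}$, at a cost polynomial in $n$ and $\log\kappa$. Under the randomized exponential time hypothesis, no polynomial-time method with that dependence on $n$ and $\kappa$ returns an approximate stationary point, with probability $1-n^{-2}$, at any exponent below $2$. On this class, some power of $\kappa$ is therefore unavoidable in an $\epsilon^{-3/2}$ bound for such methods, however the iteration dependent norm is chosen.

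The lower bound is asymptotic, and its constants are large. It uses the fact that the method designates its output and rarely fails. It does not cover a guarantee that holds only with constant probability, or only at some unidentified iterate. We have also not determined the best power of $\kappa$ compatible with the order $\epsilon^{-3/2}$ in polynomial time. Theorem 2.1 conditionally excludes $1/10$, and the Euclidean version of ARC gives $3/2$.
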